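# A Nearly Tight Guarantee for Greedy PDE Routing Without Postfix Monotonicity

Claude

*Autonomous unpublished manuscript*

## Abstract

A hybrid PDE solver chooses one classical or neural update at every iteration. Rayan, Patel and Tewari proved that the greedy choice recovers a constant fraction of the optimal error reduction if the objective is weakly supermodular and postfix monotone. The second hypothesis fails for the solvers in their experiments. We prove a guarantee without it. If every solver satisfies a sector inequality with constant $\sigma\ge1$, greedy routing is within a factor $4\sigma^2+\frac43\sigma+\frac23$ of the best sequence of the same length. The solvers need not commute, be linear, or be strict contractions, and $\sigma$ does not depend on the mesh for the standard smoothers in the energy norm. The factor is tight up to an additive $4/3$. For linear solvers, we also show that the sector inequality is equivalent to weak supermodularity holding uniformly over a class, and that both are necessary for a uniform guarantee.

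---

Relaxation methods remove oscillatory errors quickly, while neural operators are most accurate on smooth errors. HINTS [Z+24] combines the two on a fixed schedule. Rayan, Patel and Tewari [RPT] replace the schedule by a router that imitates the greedy rule, which always applies the solver leaving the smallest error. Their main theorem compares $T$ greedy steps with the best sequence of $T$ steps.

That theorem assumes *postfix monotonicity*: running extra solvers before a sequence never worsens its result. This holds for commuting contractions, but Appendix E of [RPT] reports violations for 13 or 14 of the 36 ordered solver pairs on each of three equations. The constant is also a concern. For general ensembles it is derived from strict contraction, so it degrades as the mesh is refined. It is unavailable for a band-limited neural correction, which leaves some errors unchanged.

We resolve both difficulties with an inequality that can be checked for one solver at a time. Our contributions are as follows.

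- For every $\sigma$-sectorial ensemble, greedy routing attains at least $1/F(\sigma)$ of the optimal error reduction, where $F(\sigma)=4\sigma^2+\frac43\sigma+\frac23$ (Theorem 3.1). We bound $\sigma$ for weighted Jacobi, Gauss–Seidel, SOR, multigrid and nonlinear subspace corrections (Proposition 3.2).
- The factor cannot be lowered to $F(\sigma)-\frac43$, even for symmetric matrices. For nonlinear ensembles, the same obstruction applies to every router that uses subexponentially many solver evaluations (Theorem 3.3).
- Over any class of linear solvers with simple closure properties, uniform weak supermodularity alone is necessary and sufficient for a constant-factor greedy guarantee (Theorem 3.4).
- The guarantee extends to learned routers (Theorem 4.1) and to unequal solver costs (Theorem C.1).

## 1 Background

### 1.1 Hybrid Iterative Solvers

Let $\mathcal Lu=f$ be a discretized linear PDE on $\mathbb R^N$. Given possibly nonlinear maps $C_1,\dots,C_K$, a hybrid solver repeatedly picks an index $j$ and updates $u^{(t+1)}=u^{(t)}+C_j(f-\mathcal Lu^{(t)})$. The error $x_t=u-u^{(t)}$ then evolves by
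$$x_{t+1}=E_j(x_t),\qquad E_j=I-C_j\circ\mathcal L .$$
We identify a solver with its error map $E_j$. Fix any inner product on $\mathbb R^N$. The Euclidean one gives the objective of [RPT]. For symmetric positive definite $\mathcal L$ we also use the energy inner product $x^\top\mathcal Ly$.

For a sequence $S$, let $E_S=E_{S_{|S|}}\circ\dots\circ E_{S_1}$. Its final error and its error reduction are
$$h(S)=\|E_S(x_0)\|^2,\qquad G(S)=h(\emptyset)-h(S).$$
Throughout, $O$ minimizes $h$ over sequences of length $T$.

### 1.2 Greedy Optimization

The greedy sequence $S^T$ is built by choosing $j\in\arg\min_j\|E_j(x_t)\|$ at each step, with ties broken arbitrarily. Write $\oplus$ for concatenation. The function $h$ is *postfix monotone* if $h(S'\oplus S)\le h(S)$ for all $S,S'$. It is *weakly supermodular with respect to $O$*, with ratio $\alpha\ge1$, if appending a solver never increases $h$ and
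$$h(S)-h(S\oplus O)\le\alpha\sum_{i=1}^T\big(h(S)-h(S\oplus O_i)\big)\quad\text{whenever }|S|\le T. \tag{1}$$
Theorem 3.1 of [RPT] states that these two properties together imply
$$G(S^T)\ge\Big(1-\big(1-\tfrac1{\alpha T}\big)^T\Big)G(O). \tag{2}$$

For abstract sequence functions, postfix monotonicity cannot be dropped. Let action $a$ earn 1, let action $b$ earn 2, and let nothing be earned once $b$ has been used. Then (1) holds with $\alpha=1$, but greedy earns 2 and the optimum earns $T+1$. Any improvement must therefore use the geometry of the solvers.

Proposition 3.2 of [RPT] verifies (1) for zero-preserving maps with Lipschitz constants $\rho_j<1$, with $\alpha=\max\{1,1/\sum_i(1-\rho_{O_i}^2)\}$. For this particular $\alpha$, (2) follows directly, because each greedy step multiplies $h$ by at most $\min_j\rho_j^2\le1-1/(\alpha T)$. However, the certified fraction is at most $\sum_i(1-\rho_{O_i}^2)$. For Jacobi-type smoothers on an $n\times n$ grid this is $O(T/n^2)$. We seek a fraction that depends on neither $T$ nor the mesh.

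## 2 General Framework for Sectorial Solvers

Define the gains
$$\Delta_j(x)=\|x\|^2-\|E_j(x)\|^2,\qquad \Delta(x)=\max_j\Delta_j(x),$$
and define $\Delta_S$ likewise for a sequence $S$. We always take $\sigma\ge1$.

**Definition 2.1.** A solver $E_j$ is *$\sigma$-sectorial* if $\Delta_j\ge0$ and
$$|\langle y-E_j(y),x\rangle|\le\sigma\sqrt{\Delta_j(y)\,\Delta_j(x)}\qquad\text{for all }x,y. \tag{3}$$
An ensemble is *$\sigma$-sectorial* if, for every $j$, we have $\Delta_j\ge0$ and (3) holds with $\Delta(x)$ in place of $\Delta_j(x)$.

Any collection of $\sigma$-sectorial solvers is a $\sigma$-sectorial ensemble, so no interaction between solvers has to be checked. Inequality (3) says that if a solver makes little progress on $x$, then all of its corrections are nearly orthogonal to $x$. For multiplication by a complex number $z$, it reads $|1-z|\le\sigma(1-|z|^2)$. This confines $z$ to a sector with vertex 1.

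## 3 Greedy Algorithm

Our main result is the following.

**Theorem 3.1.** *Let the ensemble be $\sigma$-sectorial. For every initial error and every $T\ge1$,*
$$h(\emptyset)-h(S^T)\ \ge\ \frac{h(\emptyset)-h(O)}{F(\sigma)},\qquad F(\sigma)=4\sigma^2+\frac43\sigma+\frac23 .$$
*More generally, if $x_0,\dots,x_T$ are the errors along any sequence of length $T$, then*
$$G(O)\le F(\sigma)\sum_{t=0}^{T-1}\Delta(x_t). \tag{4}$$

The proof is in Appendix A.1. The argument for (2) appends $O$ to a greedy prefix, and that step is where postfix monotonicity enters. We instead compare the endpoint of $O$ with the *average* of the greedy errors. The sector inequality shows that this average cannot move far from $x_0$ unless greedy has gained correspondingly.

The next proposition supplies the constant $\sigma$. Its proof is in Appendix A.2.

**Proposition 3.2.**

*(a) A normal linear map whose eigenvalues satisfy $|1-z|\le\sigma(1-|z|^2)$ is $\sigma$-sectorial. In particular, a self-adjoint map with spectrum in $[-\lambda,1]$, where $0\le\lambda<1$, is $\frac1{1-\lambda}$-sectorial.*

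*(b) Let $\mathcal L$ be symmetric positive definite and weakly diagonally dominant. An SOR sweep with $0<\omega<2$, in any ordering, is $\max\{1,\frac{1+\omega}{2-\omega}\}$-sectorial in the energy norm.*

*(c) Let $Q$ be the orthogonal projection onto a subspace $V$. Let $\mathcal N:\mathbb R^N\to V$ be any map with $\|\mathcal N(x)-Qx\|\le\varepsilon\|Qx\|$ for all $x$, where $0\le\varepsilon<1$. Then $I-\mathcal N$ is $\frac1{1-\varepsilon}$-sectorial.*

*(d) A macro-action made of $m$ applications of a $\sigma$-sectorial solver is $\sigma\sqrt m$-sectorial.*

Part (c) models a nonlinear neural correction that is accurate on a band $V$ and does nothing outside it. With $V=\mathbb R^N$, it also covers every zero-preserving strict contraction.

For $\mathcal L$ as in (b), we obtain the following constants in the energy norm. For periodic problems, work modulo constants.

| Solver | $\sigma$ | $F(\sigma)$ |
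|---|---|---|
| Symmetric Gauss–Seidel; symmetric Galerkin V-cycle with Gauss–Seidel smoothing; an even number of Jacobi sweeps | $1$ | $6$ |
| Jacobi with weight $2/3$; a correction as in (c) with $\varepsilon\le1/3$ | $3/2$ | $35/3$ |
| Gauss–Seidel | $2$ | $58/3$ |
| SOR with $\omega=1.5$ | $5$ | $322/3$ |

The first two rows use standard spectral facts [Saa03]. The maps in the first row are self-adjoint with spectrum in $[0,1]$, and Jacobi with weight $\omega$ is self-adjoint with spectrum in $[1-2\omega,1]$. An ensemble inherits the largest constant of its members. When $\mathcal L$ has constant diagonal, the Jacobi entries also hold in the Euclidean norm.

Lemma A.1 shows that $\sigma$-sectorial solvers satisfy (1) with $\alpha=4\sigma^2$. If postfix monotonicity held as well, (2) would give the factor $4\sigma^2+O(1)$. Theorem 3.1 keeps this leading term. The next theorem, proved in Appendix A.3, shows that the additional term $\frac43\sigma$ is unavoidable.

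**Theorem 3.3.** *Fix $\sigma\ge1$. There is $\eta>0$ such that the following hold for all sufficiently large $T$.*

*(a) There are symmetric $\sigma$-sectorial matrices and an initial error for which the greedy sequence is unique and $G(O)>\big(F(\sigma)-\frac43\big)G(S^T)$.*

*(b) Consider any randomized algorithm that knows $x_0$, evaluates the solvers at no more than $2^{\eta T}$ points of its choice, and outputs a sequence $S$ with $|S|\le T$. There is an instance with a $\sigma$-sectorial ensemble of two nonlinear solvers on which $G(O)>\big(F(\sigma)-\frac43\big)G(S)$ with probability at least $1-2^{1-\eta T}$.*

The worst-case factor of greedy routing is therefore within $\frac23$ of $4\sigma^2+\frac43\sigma$ for every $\sigma\ge1$.

One may ask whether the sector inequality merely replaces postfix monotonicity by another restriction. For linear solvers, it already follows from weak supermodularity, once that property is required uniformly.

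Use the Euclidean norm. Call a class $\mathcal C$ of square matrices of norm at most 1 *admissible* if it contains all orthogonal projections and all maps $\rho I$ with $0\le\rho\le1$, and if it contains $\operatorname{diag}(E,1)$ whenever it contains $E$. An instance from $\mathcal C$ consists of finitely many members of equal size, an initial error and a horizon. Define three numbers in $[1,\infty]$:

- $\sigma^*$ is the least $\sigma$ for which all members of $\mathcal C$ are $\sigma$-sectorial;
- $\alpha^*$ is the least $\alpha$ for which (1) holds in all instances;
- $\Gamma^*$ is the least $\Gamma$ for which $G(O)\le\Gamma\,G(S^T)$ in all instances.

**Theorem 3.4.** *For every admissible class,*
$$\sigma^*\le\alpha^*\le4(\sigma^*)^2\qquad\text{and}\qquad\sigma^*\le\Gamma^*\le4\alpha^*+2 .$$

The proof is in Appendix A.4. The three quantities are finite together. On such a class, weak supermodularity alone gives the fraction $1/(4\alpha^*+2)$. By comparison, (2) gives at most $1/\alpha^*$ and also needs postfix monotonicity.

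Finally, running greedy for longer closes the gap to $h(O)$. The proof, in Appendix A.5, adapts a recursion of DeVore and Temlyakov [DT96].

**Proposition 3.5.** *For a $\sigma$-sectorial ensemble and every $n\ge0$,*
$$h(S^n)-h(O)\le\Big(1+\frac{(4\sigma+1)n}{4\sigma^2T}\Big)^{-1/(4\sigma+1)}G(O).$$

## 4 Approximate Greedy Router

A deployed router only imitates the greedy rule. Since (4) holds along every trajectory, its mistakes enter the guarantee additively.

Suppose that at the error $x_t$ the router produces a softmax vector $\pi$ and selects a largest coordinate. Let $\tilde c_j=\|E_j(x_t)\|^2$. The excess routing loss $\varepsilon_t$ is the selected $\tilde c_j$ minus the smallest one. The surrogate loss of [RPT] is
$$-\sum_j\Big(\sum_{k\ne j}\tilde c_k\Big)\log\pi_j .$$
Let $\psi_t$ be its excess over its infimum in $\pi$. Both $\varepsilon_t$ and $\psi_t$ are evaluated along the router's own trajectory.

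**Theorem 4.1.** *Let $S$ be the sequence of length $T$ chosen by the router from a $\sigma$-sectorial ensemble. Then*
$$G(S)\ge\frac{G(O)}{F(\sigma)}-\sum_{t<T}\varepsilon_t .$$
*If the instance is random with $\mathbb E\,h(\emptyset)<\infty$, and $\bar\psi=\frac1T\sum_{t<T}\mathbb E\,\psi_t$, then*
$$\mathbb E\,G(S)\ge\frac{\mathbb E\,G(O)}{F(\sigma)}-T\sqrt{2K(K-1)\,\bar\psi\;\mathbb E\,h(\emptyset)} .$$

The proof is in Appendix B. It turns the one-step consistency of the surrogate, established in [RPT], into a comparison with the optimal sequence.

## 5 Related Works

**Hybrid PDE Solvers:** The routing problem, the surrogate loss and the cost-aware rule are due to [RPT], building on [Z+24]. Later work studies the reliability of hybrid iterations [WBDH26]. To our knowledge, (2) is the best previous comparison of greedy routing with the optimal solver sequence.

**Greedy Sequence Optimization:** The analysis of Nemhauser, Wolsey and Fisher [NWF78] was extended to sequences in [SG08, AMM21] and to weak supermodularity in [LS17]. These arguments use monotonicity to compare the optimum with a greedy prefix followed by the optimum. That comparison is unavailable here.

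**Greedy Projections:** For orthogonal projections, the greedy rule is matching pursuit, or the method of remotest projections. Its convergence is studied in [Jon87, DT96, BK20], and for Schwarz methods in [GO12]. Bounding the inner products of past updates with the current error by the current greedy gain is an idea of Jones [Jon87]. The recursion of [DT96] can be adapted to give a weaker constant factor, as Proposition 3.5 with $n=T$ shows. Our averaging argument is what yields the sharp second term.

Greedy and optimal orderings have also been compared when each projection is used once. Darwin et al. [D+17] compare bounds based on Friedrichs angles. Tsipory et al. [T+25] prove a square-root approximation for projections onto lines.

**Noncommutative Union Bounds:** For orthogonal projections, inequality (1) with $\alpha=4$ is Gao's quantum union bound [Gao15]. Lemma A.1 extends the telescoping proof of O'Donnell and Venkateswaran [OV22]. The alternation between two nearly parallel directions in Theorem 3.3 comes from their tightness example. Inequality (3) is a discrete, nonlinear form of the strong sector condition [MR92]. Related classes of linear contractions appear in [Arl87, Dun07].

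## 6 Discussion

Greedy routing has a mesh-independent guarantee for non-commuting ensembles, and each solver can be certified separately. Proposition 3.2(c) suggests a design rule for neural corrections: restrict the output to a subspace and control the relative error there. Two questions remain open. The first is the exact worst-case factor, which lies between $14/3$ and $6$ when $\sigma=1$. The second is whether an efficient router can improve on the greedy factor for linear ensembles.

## References

[AMM21] S. Alaei, A. Makhdoumi, A. Malekian. Maximizing sequence-submodular functions and its application to online advertising. *Management Science*, 2021.

[Arl87] Yu. M. Arlinskii. A class of contractions in Hilbert space. *Ukrainian Math. J.*, 1987.

[BK20] P. A. Borodin, E. Kopecká. Alternating projections, remotest projections, and greedy approximation. arXiv:1911.06176.

[D+17] O. Darwin, A. Jha, S. Roy, D. Seifert, R. Steele, L. Stigant. Non-optimality of the greedy algorithm for subspace orderings in the method of alternating projections. arXiv:1706.06144.

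[DT96] R. A. DeVore, V. N. Temlyakov. Some remarks on greedy algorithms. *Adv. Comput. Math.*, 1996.

[Dun07] N. Dungey. A class of contractions in Hilbert space and applications. *Bull. Pol. Acad. Sci. Math.*, 2007.

[Gao15] J. Gao. Quantum union bounds for sequential projective measurements. *Phys. Rev. A*, 2015.

[GO12] M. Griebel, P. Oswald. Greedy and randomized versions of the multiplicative Schwarz method. *Linear Algebra Appl.*, 2012.

[Jon87] L. K. Jones. On a conjecture of Huber concerning the convergence of projection pursuit regression. *Ann. Statist.*, 1987.

[LS17] E. Liberty, M. Sviridenko. Greedy minimization of weakly supermodular set functions. *APPROX/RANDOM*, 2017.

[MR92] Z.-M. Ma, M. Röckner. *Introduction to the Theory of (Non-Symmetric) Dirichlet Forms*. Springer, 1992.

[NWF78] G. L. Nemhauser, L. A. Wolsey, M. L. Fisher. An analysis of approximations for maximizing submodular set functions I. *Math. Program.*, 1978.

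[OV22] R. O'Donnell, R. Venkateswaran. The quantum union bound made easy. arXiv:2103.07827.

[RPT] S. Rayan, Y. Patel, A. Tewari. A greedy PDE router for blending neural operators and classical methods. arXiv:2509.24814.

[Saa03] Y. Saad. *Iterative Methods for Sparse Linear Systems*. SIAM, 2003.

[SG08] M. Streeter, D. Golovin. An online algorithm for maximizing submodular functions. *NeurIPS*, 2008.

[T+25] M. Tsipory, R. Levinstein, I. Evron, M. Kong, D. Needell, D. Soudry. Are greedy task orderings better than random in continual linear regression? *NeurIPS*, 2025.

[WBDH26] Y. Wu, J. W. van Beek, V. Dolean, A. Heinlein. Are deep learning based hybrid PDE solvers reliable? Why training paradigms and update strategies matter. arXiv:2602.06842.

[Z+24] E. Zhang et al. Blending neural operators and relaxation methods in PDE numerical solvers. *Nature Machine Intelligence*, 2024.

## A Proofs for Section 3

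### A.1 Proof of Theorem 3.1

**Lemma A.1.** *For a $\sigma$-sectorial ensemble, any sequence $S$ and all $x,y$,*
$$|\langle y-E_S(y),x\rangle|\le\sigma\sqrt{\Delta_S(y)\cdot|S|\Delta(x)} .$$
*If each solver is $\sigma$-sectorial, then $|S|\Delta(x)$ may be replaced by $\sum_i\Delta_{S_i}(x)$, and moreover $\Delta_S(x)\le4\sigma^2\sum_i\Delta_{S_i}(x)$.*

*Proof.* Put $y_0=y$ and $y_i=E_{S_i}(y_{i-1})$. Apply the sector inequality to each term of $\sum_i\langle y_{i-1}-y_i,x\rangle$. Cauchy–Schwarz and the identity $\sum_i\Delta_{S_i}(y_{i-1})=\Delta_S(y)$ give the first two claims. For the last one,
$$\Delta_S(x)\le2\langle x-E_S(x),x\rangle\le2\sigma\Big(\Delta_S(x)\sum_i\Delta_{S_i}(x)\Big)^{1/2}.\qquad\square$$

The next lemma is the main step. Unequal weights are needed only in Appendix C.

**Lemma A.2.** *Let $x_0,\dots,x_{n-1}$ be vectors, let $a_t\ge0$, and let $\mu_t>0$ sum to 1. Put $\bar x=\sum_t\mu_tx_t$ and $A=\sum_t\mu_ta_t^2$. Suppose that for all $0\le s<t\le n-1$,*
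$$\|x_s\|^2-\|x_{s+1}\|^2\le\mu_sa_s^2,\qquad|\langle x_s-x_{s+1},x_t\rangle|\le\sigma\mu_sa_sa_t. \tag{5}$$
*Then $\|x_0-\bar x\|^2\le(1+\sigma)A$. Suppose in addition that $y$ satisfies $R:=\|x_0\|^2-\|y\|^2\ge0$ and*
$$\langle x_0-y,x_t\rangle\le\sigma\sqrt R\,a_t\quad\text{for all }t. \tag{6}$$
*Then $R\le F(\sigma)A$.*

*Proof.* **Displacement of the average:** For $s<t$, let $k_{st}=\|x_s-x_t\|^2-\|x_{s+1}-x_t\|^2$. By (5),
$$k_{st}=\|x_s\|^2-\|x_{s+1}\|^2-2\langle x_s-x_{s+1},x_t\rangle\le\mu_s(a_s^2+2\sigma a_sa_t).$$
Let $M_s=\sum_{i>s}\mu_i$. The variance identity and the telescoping sum $\|x_i-x_t\|^2=\sum_{s=i}^{t-1}k_{st}$ give
$$\|x_0-\bar x\|^2=\sum_t\mu_t\|x_0-x_t\|^2-\sum_{i<t}\mu_i\mu_t\|x_i-x_t\|^2=\sum_{s<t}\mu_tM_s\,k_{st}.$$
All coefficients on the right are nonnegative. Hence
$$\|x_0-\bar x\|^2\le\sum_s\mu_sM_s^2a_s^2+2\sigma\sum_{s<t}\mu_s\mu_tM_sa_sa_t .$$
The intervals $(M_s,M_s+\mu_s]$ partition $(0,1]$. Let the function $f$ equal $a_s$ on the $s$-th interval, so that $\int f^2=A$. Since $M_s\le u$ on that interval,
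$$\|x_0-\bar x\|^2\le\int_0^1u^2f(u)^2\,du+\sigma\int_0^1\!\!\int_0^1\max(u,v)f(u)f(v)\,du\,dv. \tag{7}$$
The right side is at most $(1+\sigma)A$, which proves the first claim.

**Comparison with $y$:** Let $m=\int f=\sum_t\mu_ta_t$. Expanding the squares and using (6),
$$R=2\langle x_0-y,\bar x\rangle+\|x_0-\bar x\|^2-\|y-\bar x\|^2\le2\sigma m\sqrt R+\|x_0-\bar x\|^2. \tag{8}$$
If $A=0$, this gives $R=0$. Otherwise, rescale all vectors and all $a_t$ so that $A=1$.

**Estimating the integrals:** Write $f=m+\varphi$. Then $\int\varphi=0$, and $\nu:=\|\varphi\|_{L^2}$ satisfies $m^2+\nu^2=1$. By Cauchy–Schwarz,
$$\int u^2\varphi=\int\big(u^2-\tfrac13\big)\varphi\le\frac{2\nu}{\sqrt{45}} .$$
The formula $\max(u,v)=1-\int_0^1\mathbf 1_{u\le w}\mathbf 1_{v\le w}\,dw$ shows that
$$\iint\max(u,v)\varphi(u)\varphi(v)=-\int_0^1\Big(\int_0^w\varphi\Big)^2dw\le0 .$$
Also $\int_0^1\max(u,v)\,dv=(1+u^2)/2$. Therefore
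$$\int u^2f^2\le\frac{m^2}3+2m\!\int u^2\varphi+\nu^2,\qquad\iint\max(u,v)f(u)f(v)\le\frac{2m^2}3+m\!\int u^2\varphi .$$
Put $c=(1+2\sigma)/3$. As $\sigma\ge1$, we have $c\ge1$ and $2+\sigma\le3c$. So (7) gives
$$\|x_0-\bar x\|^2\le cm^2+\nu^2+\frac{2(2+\sigma)}{\sqrt{45}}\nu\le c+\frac{2c}{\sqrt5}\nu .$$

**Conclusion:** Note that $F(\sigma)=4\sigma^2+2c$. Let $r=\sqrt R$ and $r_0=\sqrt{F(\sigma)}$, and suppose that $r>r_0$. By (8) and $m\le1-\nu^2/2$,
$$r^2\le2\sigma r+c+\Big(\frac{2c}{\sqrt5}\nu-\sigma r\nu^2\Big)\le2\sigma r+c+\frac{c^2}{5\sigma r}.$$
After division by $r^2$, the last expression is strictly decreasing in $r$. Hence
$$\frac{c^2}{5\sigma r_0}>r_0^2-2\sigma r_0-c=\frac{(r_0-2\sigma)^2}2=\frac{2c^2}{(r_0+2\sigma)^2},$$
that is, $(r_0+2\sigma)^2>10\sigma r_0$. But $2\sigma\le r_0\le\sqrt6\,\sigma$, so
$$(r_0+2\sigma)^2\le(2+\sqrt6)^2\sigma^2<20\sigma^2\le10\sigma r_0 .$$
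This contradiction shows that $R\le F(\sigma)$. $\square$

*Proof of Theorem 3.1.* Take $n=T$, $\mu_t=1/T$, $a_t=\sqrt{T\Delta(x_t)}$ and $y=E_O(x_0)$. Definition 2.1 gives (5), and Lemma A.1 gives (6) with $R=G(O)$. Since $A=\sum_{t<T}\Delta(x_t)$, Lemma A.2 proves (4). Along the greedy sequence, $A=G(S^T)$. $\square$

### A.2 Proof of Proposition 3.2

Write $E$ for the solver and $d(x)=\|x\|^2-\|E(x)\|^2$.

(a) Let $x_i,y_i$ be the coordinates of $x,y$ in a complex orthonormal eigenbasis. Then $d(x)=\sum_i(1-|z_i|^2)|x_i|^2\ge0$, and
$$|\langle y-Ey,x\rangle|\le\sigma\sum_i(1-|z_i|^2)|y_i||x_i|\le\sigma\sqrt{d(y)d(x)} .$$
For real $z\in[-\lambda,1]$ we have $1-z\le(1-z^2)/(1-\lambda)$.

(b) Write $\mathcal L=D+L+L^\top$, with $D$ diagonal and $L$ strictly lower triangular. Put $M=D/\omega+L$, so that $E=I-M^{-1}\mathcal L$. Let $p=x-Ex$ and $q=y-Ey$. Then $\mathcal Lx=Mp$, which gives
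$$d(x)=2p^\top Mp-p^\top\mathcal Lp=\big(\tfrac2\omega-1\big)p^\top Dp,\qquad\langle y-Ey,x\rangle=q^\top Mp .$$
By Cauchy–Schwarz and diagonal dominance,
$$|q^\top Lp|^2\le\Big(\sum_{i>j}|L_{ij}|q_i^2\Big)\Big(\sum_{i>j}|L_{ij}|p_j^2\Big)\le(q^\top Dq)(p^\top Dp).$$
Hence
$$|q^\top Mp|\le\big(\tfrac1\omega+1\big)\sqrt{(q^\top Dq)(p^\top Dp)}=\frac{1+\omega}{2-\omega}\sqrt{d(y)d(x)} .$$

(c) Since $\mathcal N(x)\in V$, we have $d(x)=\|Qx\|^2-\|Qx-\mathcal N(x)\|^2\ge(1-\varepsilon^2)\|Qx\|^2$. Thus
$$|\langle\mathcal N(y),x\rangle|=|\langle\mathcal N(y),Qx\rangle|\le(1+\varepsilon)\|Qy\|\|Qx\|\le\frac{\sqrt{d(y)d(x)}}{1-\varepsilon}.$$

(d) Apply Lemma A.1 to the sequence $S$ that repeats the solver $m$ times, and use $d(x)\le\Delta_S(x)$. $\square$

### A.3 Proof of Theorem 3.3

Set
$$\omega=2-\frac1\sigma\in[1,2),\qquad b=\frac{\omega}{2\sigma}\in\big(0,\tfrac12\big],\qquad\theta=\frac1{\sigma\sqrt{12T}} .$$
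Then $F(\sigma)-\frac43=4\sigma^2(1+b/3)$. For a unit vector $v$, let $E_v=I-\omega vv^\top$. This matrix is $\sigma$-sectorial by Proposition 3.2(a), and its gain at $x$ is $2b\langle v,x\rangle^2$.

**The instance for (a):** Let $g_0,\dots,g_T,e$ be an orthonormal basis. For $1\le t\le T$, put $q_t=\sqrt{3/T}\,(1-t/T)$. Since $\sum_{t=1}^Tq_t^2<1$, there is $q_0>0$ that makes $q=\sum_{t=0}^Tq_tg_t$ a unit vector. The ensemble is $\{E_v:v\in\mathcal D\}$, where
$$\mathcal D=\{g_1,\dots,g_T,v_+,v_-\},\qquad v_\pm=q\sin\theta\pm e\cos\theta .$$
Define $\zeta_0=1$ and
$$\zeta_t=(1-\omega\theta q_t)\,\zeta_{t-1}=\Big(1-\frac bT\Big(1-\frac tT\Big)\Big)\zeta_{t-1}.$$
Then $\zeta_0>\dots>\zeta_{T-1}>1-b/2>\omega-1$. Let $x_0=\xi g_0+\theta\sum_{t=1}^T\zeta_{t-1}g_t$, with $\xi$ chosen so that $\langle x_0,q\rangle=1$.

**The greedy gain:** We claim that greedy selects $g_1,\dots,g_T$ in order. Suppose it has selected $g_1,\dots,g_t$ with $t<T$. The recursion for $\zeta$ gives $\langle x_t,q\rangle=\zeta_t$, and $\langle x_t,e\rangle=0$. Hence
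$$|\langle v_\pm,x_t\rangle|=\zeta_t\sin\theta,\qquad|\langle g_s,x_t\rangle|=\begin{cases}(\omega-1)\theta\zeta_{s-1},&1\le s\le t,\\ \theta\zeta_{s-1},&s>t.\end{cases}$$
The unique maximum is $\theta\zeta_t$, attained by $g_{t+1}$. This proves the claim.

With $u=t/T$, we have $\log\zeta_t=-b(u-u^2/2)+O(1/T)$ uniformly in $t$. So as $T\to\infty$,
$$G(S^T)=2b\theta^2\sum_{t<T}\zeta_t^2\ \longrightarrow\ \frac{bJ}{6\sigma^2},\qquad J=\int_0^1\exp\big(-b(1-u^2)\big)\,du. \tag{9}$$

**A better sequence:** Alternate between $v_+$ and $v_-$. These solvers act only on the plane spanned by $q$ and $e$, in which the component of $x_0$ is $q$. Let $Z=\operatorname{diag}(1,-1)$ on this plane. Since $E_{v_-}=ZE_{v_+}Z$, the component has norm $\|M^\ell q\|$ after $\ell$ steps, where $M=ZE_{v_+}$.

The matrix $M$ has trace $\omega\cos2\theta$ and determinant $\omega-1$. Its eigenvalues therefore solve
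$$(z-1)(z-\omega+1)=-2\omega z\sin^2\theta .$$
As $T\to\infty$, $M$ tends to $\operatorname{diag}(1,\omega-1)$. So $M$ has a simple real eigenvalue
$$z=1-\frac{2\omega\theta^2}{2-\omega}(1+o(1))=1-\frac b{3T}(1+o(1)),$$
with a unit eigenvector tending to $q$. Because $\|M\|\le1$, we get $\|M^\ell q\|=z^\ell+o(1)$ uniformly in $\ell$. If $\ell/T\to\tau$, the gain of $\ell$ alternating steps thus tends to
$$1-\exp(-2b\tau/3). \tag{10}$$

**Comparison:** By (9) and (10), part (a) follows from
$$\frac{1-\exp(-2b/3)}{2b/3}>\Big(1+\frac b3\Big)J. \tag{11}$$
The left side is at least $1-\frac b3+\frac{2b^2}{27}-\frac{b^3}{81}$. For $0\le s\le\frac12$ we have $\exp(-s)\le1-s+\frac{s^2}2-\frac{7s^3}{48}$. The first three powers of $1-u^2$ have integrals $\frac23$, $\frac8{15}$ and $\frac{16}{35}$. Hence $J\le1-\frac{2b}3+\frac{4b^2}{15}-\frac{b^3}{15}$, and the right side of (11) is at most $1-\frac b3+\frac{2b^2}{45}+\frac{b^3}{45}$. The two sides differ by at least $b^2(12-14b)/405>0$. This proves (a).

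**The instance for (b):** We hide the alternating sequence behind a secret prefix. Let $k=\lceil2\eta T\rceil$, with $\eta<1/8$ to be fixed below. Adjoin $2k$ new orthonormal vectors $p_{i,\beta}$, for $1\le i\le k$ and $\beta\in\{0,1\}$, to both the space and $\mathcal D$. Add $\theta\sum_{i,\beta}p_{i,\beta}$ to $x_0$.

Let $\Phi(x)$ be the result of one greedy step over $\mathcal D$, with ties broken by a fixed order that lists the new vectors first. For a binary word $w$ with $|w|\le k$, put
$$x^w=x_0-\omega\theta\sum_{i\le|w|}p_{i,w_i}.$$
For $|w|=k$, let $\Pi_w$ be the path of $T-k$ alternating steps from $x^w$, omitting any step that does not move the point. The norm strictly decreases along $\Pi_w$, so its points are distinct. Different paths are disjoint because their new coordinates differ.

The *base ensemble* has two solvers $\tilde E_0,\tilde E_1$. They are given by $\tilde E_\beta(x^w)=x^{w\beta}$ for $|w|<k$, and by $\tilde E_\beta=\Phi$ elsewhere. For a secret $w^*\in\{0,1\}^k$, modify $\tilde E_1$ so that it sends each non-final point of $\Pi_{w^*}$ to the next one.

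At every point, each solver agrees with some $E_v$, and $\tilde E_0$ makes a greedy step over $\mathcal D$. So the maximal gain of the pair at $x$ is $\max_{v\in\mathcal D}2b\langle v,x\rangle^2$. Inequality (3) for the maps $E_v$ now shows that the pair is a $\sigma$-sectorial ensemble.

**Gains in (b):** Consider a sequence of length at most $T$ that does not begin with $w^*$. Its new coordinates never match those on $\Pi_{w^*}$, so after $k$ steps it follows $\Phi$. It uses each new vector once and then uses $g_1,g_2,\dots$ as in (a). It never reuses a new vector, because $(\omega-1)\theta<\theta\zeta_t$. By (9), its gain is at most
$$\frac{b(J+4\eta)}{6\sigma^2}+o(1).$$
By (10), the word $w^*$ followed by $\Pi_{w^*}$ gains at least $1-\exp(-2b(1-2\eta)/3)-o(1)$. Since (11) is strict, we can fix $\eta>0$ so that the ratio of these bounds exceeds $F(\sigma)-\frac43$ for all large $T$.

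**Counting queries:** Fix the random bits of the algorithm and run it on the base ensemble. Each queried point lies on at most one path $\Pi_w$, and the output begins with at most one word of length $k$. For all but at most $2^{\eta T}+1$ secrets, the run on the modified ensemble is therefore identical, and its output does not begin with the secret. Averaging gives a secret that the output begins with only with probability at most $(2^{\eta T}+1)2^{-k}\le2^{1-\eta T}$. $\square$

### A.4 Proof of Theorem 3.4

Lemma A.1 gives $\alpha^*\le4(\sigma^*)^2$. For a matrix $W$ with $\|W\|\le1$, write
$$|x|_W=\big(\|x\|^2-\|Wx\|^2\big)^{1/2}.$$
This is a seminorm bounded by $\|x\|$, so it is 1-Lipschitz.

**Lower bounds:** Let $E\in\mathcal C$, and suppose that (3) fails for $E$ with some constant $s>0$. We show that $\alpha^*>s$ and $\Gamma^*>s$. Such an $E$ exists for every $s<\sigma^*$; for $s<1$, take $E=0$. So this proves both lower bounds.

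Let $H=I-E$ and $d(x)=|x|_E^2$. Note that $2\langle Hy,y\rangle=d(y)+\|Hy\|^2$. We first find $x,y$ with
$$\gamma:=\langle Hy,y\rangle=\langle Hy,x\rangle>s\,d(x). \tag{12}$$
By assumption there are $x',y'$ with $\langle Hy',x'\rangle^2>s^2d(y')d(x')$. In particular $Hy'\ne0$, so $\langle Hy',y'\rangle>0$. If $\langle Hy',y'\rangle>s\,d(y')$, take $x=y=y'$. Otherwise take
$$x=x',\qquad y=\frac{\langle Hy',x'\rangle}{\langle Hy',y'\rangle}\,y' .$$
Then $\gamma=\langle Hy',x'\rangle^2/\langle Hy',y'\rangle>s\,d(x)$, which proves (12).

Fix $\delta$ with $d(x)<\delta<\gamma/s$. For a large number $\Lambda$, define vectors in one more dimension:
$$X=(x,\Lambda),\qquad Y=(y,\Lambda),\qquad w=(Hy,-\gamma/\Lambda).$$
By (12), $w$ is orthogonal to $X$ and $Y$. Take the initial error $X$ and the three solvers
$$\hat E=\operatorname{diag}(E,1),\qquad P=I-\frac{ww^\top}{\|w\|^2},\qquad\rho I\ \text{ with }(1-\rho^2)\|X\|^2=\delta .$$
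Their gains at $X$ are $d(x)$, $0$ and $\delta$. By homogeneity, greedy always selects $\rho I$, so $G(S^T)\le T\delta$. Also, the sum in (1) at $S=\emptyset$ is at most $T\delta$. It now suffices to arrange that $G(O)>sT\delta$.

Let $W=P\hat E$. As $\Lambda\to\infty$,
$$WY-Y=\frac{\|Hy\|^2}{\|w\|^2}w-(Hy,0)\to0,\qquad|Y|_W^2=d(y)+\frac{\|Hy\|^4}{\|w\|^2}\to2\gamma .$$
Since $\|W^iY-Y\|\le i\|WY-Y\|$, we get $|W^iY|_W^2\to2\gamma$ for each fixed $i$. For fixed even $T$, summing over $i<T/2$ gives $|Y|_{W^{T/2}}^2\to T\gamma$. Therefore
$$\liminf_{\Lambda\to\infty}\sqrt{G(O)}\ \ge\ \liminf_{\Lambda\to\infty}|X|_{W^{T/2}}\ \ge\ \sqrt{T\gamma}-\|x-y\| .$$
Because $\gamma>s\delta$, the right side exceeds $\sqrt{sT\delta}$ for large $T$. Choose such a $T$, and then choose $\Lambda$ large.

**Upper bound:** Suppose $\alpha^*<\infty$, so that $\sigma^*\le\alpha^*$. Let $\bar x$ be the mean of the greedy errors $x_0,\dots,x_{T-1}$. Inequality (1) gives $|x_t|_{E_O}^2\le\alpha^*T\Delta(x_t)$. By the triangle inequality, the first claim of Lemma A.2 and Cauchy–Schwarz,
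$$\sqrt{G(O)}=|x_0|_{E_O}\le\|x_0-\bar x\|+\frac1T\sum_{t<T}|x_t|_{E_O}\le\big(\sqrt{1+\sigma^*}+\sqrt{\alpha^*}\big)\sqrt{G(S^T)} .$$
The square of the factor in parentheses is at most $2(1+\sigma^*)+2\alpha^*\le4\alpha^*+2$. $\square$

### A.5 Proof of Proposition 3.5

Let $y=E_O(x_0)$ and $R_t=h(S^t)-h(O)$. We may assume $R_n>0$. Put $a_t=\sqrt{\Delta(x_t)}$ and $L_t=\sqrt{TR_0}+\sum_{s<t}a_s$. By Lemma A.1 and Definition 2.1,
$$R_t\le2\langle x_t-y,x_t\rangle=2\langle x_0-y,x_t\rangle-2\sum_{s<t}\langle x_s-x_{s+1},x_t\rangle\le2\sigma a_tL_t .$$
For $t<n$, it follows that
$$R_{t+1}=R_t-a_t^2\le R_t\exp\Big(-\frac{a_t}{2\sigma L_t}\Big),\qquad L_{t+1}\le L_t\exp\Big(\frac{a_t}{L_t}\Big).$$
So $R_t^{2\sigma}L_t$ is non-increasing. With $r_t=R_t/R_0$, this gives $L_t^2\le TR_0r_t^{-4\sigma}$. Put $p=4\sigma+1$. Using $a_t\ge R_t/(2\sigma L_t)$ again, we obtain
$$r_{t+1}\le r_t\Big(1-\frac{r_t^p}{4\sigma^2T}\Big).$$
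Since $(1-z)^{-p}\ge1+pz$ for $0\le z<1$, we have $r_{t+1}^{-p}\ge r_t^{-p}+p/(4\sigma^2T)$. Summing over $t<n$ proves the claim. $\square$

## B Proofs for Section 4

### B.1 Proof of Theorem 4.1

The gain of step $t$ is $\Delta(x_t)-\varepsilon_t$, so the first claim follows from (4).

For the second, we use the reduction to cross-entropy from [RPT]. Fix $t$, and let $B_j=\sum_{k\ne j}\tilde c_k$ and $B=\sum_jB_j$. No solver increases the norm, so $B\le K(K-1)h(\emptyset)$. If $B=0$, then $\varepsilon_t=0$. Otherwise put $p_j=B_j/B$, so that $\psi_t=B\cdot\mathrm{KL}(p\,\|\,\pi)$.

Let $i$ be the selected index and $j$ a greedy index. Since $\pi_i\ge\pi_j$, Pinsker's inequality gives
$$\varepsilon_t=B(p_j-p_i)\le B\|p-\pi\|_1\le\sqrt{2B\psi_t}\le\sqrt{2K(K-1)h(\emptyset)\psi_t}.$$
Sum over $t$, take expectations and apply Cauchy–Schwarz. $\square$

## C Cost-aware Extension

Let solver $j$ cost $c_j>0$, and let $O_B$ minimize $h$ among sequences of total cost at most $B>0$. The rule in Appendix C of [RPT] maximizes $\Delta_j(x_t)/c_j$ and stops once the total cost reaches $B$. Its output $S$ thus exceeds the budget by less than the cost of one action. The guarantee given there also assumes postfix monotonicity, which we can again remove.

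**Theorem C.1.** *If each solver is $\sigma$-sectorial, then $G(S)\ge G(O_B)/F(\sigma)$.*

*Proof.* Let $n=|S|$, and let $\gamma_t$ be the cost of the step taken at $x_t$. Set $\mu_t=\gamma_t/B$ for $t\le n-2$, and let $\mu_{n-1}=1-\sum_{t\le n-2}\mu_t$. The stopping rule gives $0<\mu_{n-1}\le\gamma_{n-1}/B$.

Put $a_t^2=B\max_j\Delta_j(x_t)/c_j$. Then $\Delta_j(x_t)\le c_ja_t^2/B$ for all $j$, with equality for the selected solver. Together with (3), this gives (5). Since $O_B$ costs at most $B$, Lemma A.1 gives (6) for $y=E_{O_B}(x_0)$. Lemma A.2 then yields
$$G(O_B)\le F(\sigma)\sum_t\mu_ta_t^2\le F(\sigma)\,G(S).\qquad\square$$

## D Limitations

As in [RPT], the guarantee concerns the reduction of the squared error, and it does not bound the ratio of final errors. When postfix monotonicity does hold, (2) can give a better constant, such as $1-1/\mathrm e$ for commuting symmetric contractions.

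Our constants for Gauss–Seidel and SOR require a symmetric operator and the energy norm. In the Euclidean norm, these sweeps can increase the error. We report no experiments, and we have not tested the hypothesis of Proposition 3.2(c) on trained networks. Finally, the solvers in Theorem 3.3(b) are discontinuous, and we verify only the ensemble form of Definition 2.1 for them.
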